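# A Short Proof of Asymptotic Normality for Local Polynomial Regression under Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Masry and Fan on the joint asymptotic normality of local polynomial estimators for stationary mixing data. As in their work, the kernel is bounded with bounded support, pairs of design points have uniformly bounded conditional densities given their responses, and continuity and smoothness are assumed at the point of estimation. We require either $\sum\rho(\ell)<\infty$ with two moments, or $\sum\alpha(\ell)^{1-2/\delta}<\infty$ with $\delta$ moments for some $2<\delta<4$. Their assumptions imply this. The bandwidth satisfies $h\to0$ and $nh\to\infty$, and also $nh^{2p+3}=O(1)$ when a fit of order $p$ is centered at its leading bias. One covariance inequality and one algebraic identity reduce the problem to the characteristic function of a single observation. No blocks are used, and no condition links the bandwidth to the mixing rate.

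*AMS Subject Classification.* Primary 62G08. Secondary 60F05, 62M10.

*Key words and phrases.* Asymptotic normality, covariance inequality, local polynomial fitting, mixing processes.

## 1 Introduction

Local polynomial fitting estimates a regression function and its derivatives by one weighted least squares calculation. Its joint asymptotic normality for strongly mixing and $\rho$-mixing data was established by Masry and Fan (1993, 1997). We refer to the 1993 report as MF, and take all hypotheses and numbering from that version.

Let $\{(X_j,Y_j)\}_{j\in\mathbb Z}$ be a strictly stationary sequence of pairs of real variables, observed for $1\le j\le n$. Let $f$ be the density of $X_0$, and put
$$
m(z)=E(Y_0\mid X_0=z),\qquad \sigma^2(z)=\operatorname{var}(Y_0\mid X_0=z).
$$
Given a point $x$, a kernel $K$ and a bandwidth $h=h_n$, the estimator $\hat{\boldsymbol\beta}=(\hat\beta_0,\dots,\hat\beta_p)^T$ minimizes
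$$
\sum_{j=1}^n\Big(Y_j-\sum_{k=0}^p b_k(X_j-x)^k\Big)^2K\Big(\frac{X_j-x}{h}\Big)\tag{1.1}
$$
over $b_0,\dots,b_p$. The estimator of $m^{(\nu)}(x)$ is $\hat m^{(\nu)}(x)=\nu!\,\hat\beta_\nu$.

The main step is a central limit theorem for kernel-weighted sums of the errors $Y_j-m(X_j)$. MF first find the variance of such a sum by treating near and distant lags separately. They then form large and small blocks, discard the small ones, decouple the large ones, check Lindeberg's condition for truncated responses, and remove the truncation. Blocking remains in use; see, for example, Schafgans and Zinde-Walsh (2026).

The shorter arguments known to us use Lindeberg's replacement method. Rio (1995) developed it for strongly mixing sequences, and Coulon-Prieur and Doukhan (2000) adapted it to the arrays arising in density estimation. El Machkouri (2011) used it for density estimation on mixing random fields, assuming only the minimal bandwidth conditions. See El Machkouri, Es-Sebaiy and Ouassou (2017) for local linear fits on such fields, and Neumann (2013) for a general theorem on triangular arrays. The closest work to ours is Bardet, Doukhan, Lang and Ragache (2008). Their Lemma 3 bounds the distance to a Gaussian characteristic function by a Lyapunov term plus a sum of covariances of complex exponentials, and they apply it to kernel density estimation.

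Our proof is simpler than these in two respects.

First, we compare the characteristic function of the sum with the $n$th power of that of one summand, using the exact identity (3.5). There are no auxiliary Gaussian variables, and the only Taylor expansion in the central limit theorem concerns a single observation. There is also no Lyapunov term, which could be infinite under the $\rho$-mixing hypotheses of MF. The variance of the sum is never computed. We claim no novelty for the telescoping behind (3.5). It is the device of Rio and of Bardet et al., and the comparison with a product of marginal characteristic functions appears in Newman (1980).

Second, under strong mixing, one inequality handles all lags. For variables localized in a window of width of order $h$, Davydov's (1968) inequality gives a covariance bound of order $h^{2/\delta}\alpha(\ell)^{1-2/\delta}$. This is not $o(h)$, which is why near lags usually need a separate estimate and a cutoff sequence. We show that the density assumption of MF improves $h^{2/\delta}$ to $h^{4/\delta}$. For $\delta<4$ this is $o(h)$, and the bound can simply be summed. Its proof adapts the truncation argument of Yoshihara (1976) for absolutely regular sequences. We have not found the resulting inequality in the literature.

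Section 2 proves the covariance bound and deduces the convergence of the design matrix. Section 3 proves asymptotic normality, recovering Theorems 3–6 of MF with the misprints noted in Remark 3 corrected. The only result about mixing that we quote is the classical covariance inequality for bounded variables, stated at the end of Section 2.

## 2 Covariances and Mean Square Convergence

### 2.1 Preliminaries

Write $u_j=(X_j-x)/h$, $\boldsymbol\pi(u)=(1,u,\dots,u^p)^T$ and $\boldsymbol H=\operatorname{diag}(1,h,\dots,h^p)$. Put
$$
s_{n,k}=\frac1{nh}\sum_{j=1}^n u_j^kK(u_j),\qquad \boldsymbol S_n=(s_{n,k+l})_{0\le k,l\le p}.
$$
The normal equations of (1.1) are
$$
\boldsymbol S_n\boldsymbol H\hat{\boldsymbol\beta}=\frac1{nh}\sum_{j=1}^nK(u_j)\boldsymbol\pi(u_j)Y_j.\tag{2.1}
$$
With $\mu_k=\int u^kK(u)\,du$, let
$$
\boldsymbol S=\int\boldsymbol\pi\boldsymbol\pi^TK\,du,\qquad
\tilde{\boldsymbol S}=\int\boldsymbol\pi\boldsymbol\pi^TK^2\,du,\qquad
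\boldsymbol\mu=(\mu_{p+1},\dots,\mu_{2p+1})^T.
$$

Let $\mathcal F_j^k$ be the $\sigma$-algebra generated by the observations at times $j,\dots,k$. The coefficient $\alpha(\ell)$ is the supremum of $|P(F\cap G)-P(F)P(G)|$ over $F\in\mathcal F_{-\infty}^0$ and $G\in\mathcal F_\ell^\infty$. The coefficient $\rho(\ell)$ is the maximal correlation between the same two $\sigma$-algebras. Both are nonincreasing, and $\alpha(\ell)\le\rho(\ell)$.

For complex variables we write $\operatorname{cov}(U,V)=EUV-EU\,EV$. The letter $D$ denotes constants that do not depend on $n$, $h$, the lag $\ell$ or the truncation level $L$.

### 2.2 Results

**Condition 1.**

i) $K$ is a bounded nonnegative Borel function, vanishes outside $[-b,b]$, and has positive integral.

ii) For some $A<\infty$ and every $\ell\ge1$, the pair $(X_0,X_\ell)$ has a conditional density given $(Y_0,Y_\ell)$ that is bounded by $A$.

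iii) Either $\sum\rho(\ell)<\infty$ and $EY_0^2<\infty$, or, for some $2<\delta<4$,
$$
\sum_{\ell\ge1}\alpha(\ell)^{1-2/\delta}<\infty\quad\text{and}\quad E|Y_0|^\delta<\infty.
$$
In the $\rho$-mixing case we set $\delta=2$.

**Remark 1.** Condition 2 of MF, for a nonnegative kernel that is not zero almost everywhere, implies Condition 1. Only the strongly mixing case needs checking. There MF assume that $E|Y_0|^\delta<\infty$ and $\sum\ell^a\alpha(\ell)^{1-2/\delta}<\infty$, for some $\delta>2$ and $a>1-2/\delta$. For $\delta<4$ the implication is immediate. For $\delta\ge4$, monotonicity of $\alpha$ shows that $\alpha(\ell)^{1-2/\delta}\sum_{k\le\ell}k^a$ is bounded. Hence $\alpha(\ell)=O(\ell^{-r})$ with $r=(1+a)/(1-2/\delta)>2$, and iii) holds with any exponent $\delta'<4$ close enough to 4.

Our condition allows slower mixing. If $EY_0^4<\infty$ and $\alpha(\ell)=O(\ell^{-r})$, it suffices that $r>2$, where MF's Remark 1 asks for $r>3$. Part ii) is their (2.10) unchanged; in both papers it excludes the choice $Y_j=X_{j+d}$ with $d\ge1$.

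Put
$$
T_j=1+|Y_j|,\qquad J_j=I\{|u_j|\le b\}.
$$
Let $\gamma_\ell(h)$ be the supremum of $|\operatorname{cov}(U,V)|$ over complex variables such that
$$
U\text{ is }\mathcal F_{-\infty}^0\text{-measurable},\quad |U|\le T_0J_0;\qquad
V\text{ is }\mathcal F_\ell^\infty\text{-measurable},\quad |V|\le T_\ell J_\ell.\tag{2.2}
$$
Thus $U$ may depend on the whole past, provided that its size is controlled by the observation at time 0.

**Theorem 1.** *Under Condition 1, for all $\ell\ge1$ and $h>0$,*
$$
\gamma_\ell(h)\le Dh^{4/\delta}\alpha(\ell)^{1-2/\delta},\tag{2.3}
$$
*where the right side means $Dh^2$ if $\delta=2$. Moreover,*
$$
\sum_{\ell\ge1}\gamma_\ell(h)=o(h)\quad\text{as }h\to0.\tag{2.4}
$$

**Theorem 2.** *Assume Condition 1, $h\to0$ and $nh\to\infty$. If $f$ is continuous at $x$, then $s_{n,k}\to f(x)\mu_k$ in mean square for every integer $k\ge0$.*

### 2.3 Proofs

**Two density bounds.** Let $B$ be a Borel set of finite Lebesgue measure $|B|$, and let $g\ge0$ be a Borel function of two variables in (2.5) and of one variable in (2.6). Conditioning on $(Y_0,Y_\ell)$ gives
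$$
E\big[g(Y_0,Y_\ell)I_B(X_0)I_B(X_\ell)\big]\le A|B|^2\,Eg(Y_0,Y_\ell).\tag{2.5}
$$
We also have
$$
E\big[g(Y_0)I_B(X_0)\big]\le A^{1/2}|B|\,Eg(Y_0).\tag{2.6}
$$
Indeed, for bounded $g$, apply (2.5) to $g(Y_0)g(Y_\ell)$ and let $\ell\to\infty$. Since $\alpha(\ell)\to0$, the Lemma below shows that both expectations factor in the limit. This gives the square of (2.6). Monotone convergence extends it to all $g\ge0$.

**Proof of Theorem 1.** Take $U,V$ as in (2.2). If $\alpha(\ell)=0$ they are independent, so assume $\alpha(\ell)>0$. For $L>0$, put
$$
U'=U\,I\{T_0\le L\},\qquad V'=V\,I\{T_\ell\le L\}.
$$
The products $UV$ and $U'V'$ can differ only if $M=\max(T_0,T_\ell)$ exceeds $L$. In that case $U'V'=0$ and $M^2\le L^{2-\delta}M^\delta$. Therefore
$$
|UV-U'V'|\le L^{2-\delta}(T_0^\delta+T_\ell^\delta)J_0J_\ell.\tag{2.7}
$$
Both design points must lie in the window, so (2.5) bounds the expectation of the right side by $Dh^2L^{2-\delta}$.

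Inequality (2.7) remains true when $(V,V',T_\ell,J_\ell)$ is replaced by a copy independent of the original sequence. The expectation of the right side is then $2L^{2-\delta}E(T_0^\delta J_0)\,EJ_0$, which is at most $Dh^2L^{2-\delta}$ by (2.6).

These two estimates bound $|EUV-EU'V'|$ and $|EU\,EV-EU'\,EV'|$, respectively. Applying the Lemma to $U'$ and $V'$, we obtain
$$
|\operatorname{cov}(U,V)|\le16L^2\alpha(\ell)+Dh^2L^{2-\delta}.
$$
The choice $L^\delta=h^2/\alpha(\ell)$ gives (2.3).

In the strongly mixing case, summing (2.3) gives $O(h^{4/\delta})=o(h)$. In the $\rho$-mixing case, taking real and imaginary parts and using (2.6) gives $\gamma_\ell(h)\le4\rho(\ell)E(T_0^2J_0)\le Dh\rho(\ell)$. Together with (2.3), this yields
$$
h^{-1}\sum_{\ell\ge1}\gamma_\ell(h)\le D\sum_{\ell\ge1}\min\{h,\rho(\ell)\}\to0
$$
by dominated convergence. $\square$

**Proof of Theorem 2.** By continuity, $Es_{n,k}=\int u^kK(u)f(x+hu)\,du\to f(x)\mu_k$. Since $|u_j^kK(u_j)|\le DJ_j\le DT_jJ_j$, the bounds (2.6) and (2.4) give
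$$
\operatorname{var}(s_{n,k})\le\frac D{nh^2}\Big(EJ_0+\sum_{\ell\ge1}\gamma_\ell(h)\Big)=O\Big(\frac1{nh}\Big).\qquad\square
$$

**Lemma** (Ibragimov, 1962; see Hall and Heyde, 1980, Theorem A.5). *Let $U$ and $V$ be real variables, measurable with respect to $\mathcal F_{-\infty}^0$ and $\mathcal F_\ell^\infty$ respectively, with $|U|\le L_1$ and $|V|\le L_2$. Then $|\operatorname{cov}(U,V)|\le4L_1L_2\alpha(\ell)$.*

For complex variables the same holds with 16 in place of 4, by taking real and imaginary parts.

## 3 Joint Asymptotic Normality

### 3.1 Main results

Define
$$
\boldsymbol t_n^*=\frac1{nh}\sum_{j=1}^nK(u_j)\boldsymbol\pi(u_j)\big(Y_j-m(X_j)\big).
$$
For $\boldsymbol c\in\mathbb R^{p+1}$, put $Q_n=\boldsymbol c^T\boldsymbol t_n^*$ and $C(u)=\boldsymbol c^T\boldsymbol\pi(u)K(u)$.

**Condition 2.**

i) $h\to0$ and $nh\to\infty$.

ii) $\sigma^2f$ is continuous at $x$, and $m$ is essentially bounded in a neighborhood of $x$.

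**Theorem 3.** *Under Conditions 1 and 2, for every $\boldsymbol c$,*
$$
\sqrt{nh}\,Q_n\xrightarrow{\mathcal L}N\big(0,\theta^2(x)\big),\qquad
\theta^2(x)=\sigma^2(x)f(x)\int C^2(u)\,du.
$$

The value $\theta^2(x)=0$ is allowed. The proof is in Section 3.2.

**Remark 2.** This contains Theorem 3 of MF. Their Condition 3, which ties the bandwidth to the mixing rate, is reduced to Condition 2 i). The requirements in ii) are also theirs: the first comes from their Theorem 2, and the second is used just before their (2.14).

Local boundedness of $m$ follows from the differentiability that MF assume when defining the estimator. It is also automatic if $\sigma^2f$ is continuous and positive at $x$. To see this, note that (2.6) gives, almost everywhere,
$$
m^2f\le A^{1/2}EY_0^2,\qquad \sigma^2f\le L^2f+A^{1/2}E\big[Y_0^2I\{|Y_0|>L\}\big].
$$
For large $L$ the second inequality bounds $f$ away from zero near $x$, and the first then bounds $m$.

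We now pass to the estimator. Assume in addition that $f$ is continuous and positive at $x$, and that $m^{(p+1)}(x)$ exists. Put $\beta_k=m^{(k)}(x)/k!$ and $\boldsymbol\beta=(\beta_0,\dots,\beta_p)^T$.

The matrix $\boldsymbol S$ is positive definite by Condition 1 i). By Theorem 2, $\boldsymbol S_n\to f(x)\boldsymbol S$ in probability, so $\boldsymbol S_n$ is invertible with probability tending to one. The definition of $\hat{\boldsymbol\beta}$ on the remaining event is immaterial. Since $\int C^2\,du=\boldsymbol c^T\tilde{\boldsymbol S}\boldsymbol c$, Theorem 3, the Cramér–Wold device and Slutsky's lemma give
$$
\sqrt{nh}\,\boldsymbol S_n^{-1}\boldsymbol t_n^*\xrightarrow{\mathcal L}N(0,\boldsymbol\Sigma),\qquad
\boldsymbol\Sigma=\frac{\sigma^2(x)}{f(x)}\boldsymbol S^{-1}\tilde{\boldsymbol S}\boldsymbol S^{-1}.\tag{3.1}
$$

By Taylor's theorem with Peano's remainder, whenever $|u_j|\le b$,
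$$
m(X_j)=\boldsymbol\pi(u_j)^T\boldsymbol H\boldsymbol\beta+h^{p+1}\big(\beta_{p+1}u_j^{p+1}+e_j\big),\qquad |e_j|\le\eta_n,
$$
where $\eta_n\to0$ is nonrandom. Substitution in (2.1) gives
$$
\boldsymbol S_n\boldsymbol H(\hat{\boldsymbol\beta}-\boldsymbol\beta)
=\boldsymbol t_n^*+h^{p+1}\big\{\beta_{p+1}(s_{n,p+1},\dots,s_{n,2p+1})^T+\boldsymbol R_n\big\},
$$
with $\|\boldsymbol R_n\|\le D\eta_ns_{n,0}$. By Theorem 2 again,
$$
\boldsymbol H(\hat{\boldsymbol\beta}-\boldsymbol\beta)
=\boldsymbol S_n^{-1}\boldsymbol t_n^*+h^{p+1}\big\{\beta_{p+1}\boldsymbol S^{-1}\boldsymbol\mu+o_P(1)\big\}.\tag{3.2}
$$
If $\sqrt{nh}\,h^{p+1}$ is bounded, the remainder in (3.2) is negligible on the scale of (3.1). We have proved the following.

**Theorem 4.** *Assume Conditions 1 and 2, that $f$ is continuous and positive at $x$, and that $m^{(p+1)}(x)$ exists. Then (3.1) and (3.2) hold. If also $nh^{2p+3}=O(1)$, then*
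$$
\sqrt{nh}\left(\boldsymbol H(\hat{\boldsymbol\beta}-\boldsymbol\beta)-\frac{h^{p+1}m^{(p+1)}(x)}{(p+1)!}\boldsymbol S^{-1}\boldsymbol\mu\right)\xrightarrow{\mathcal L}N(0,\boldsymbol\Sigma).
$$

**Remark 3.** This is Theorem 4 of MF, where continuity of $f$ enters through their Theorem 1. We have corrected two misprints. Their vector $\boldsymbol\mu$ starts at $\mu_p$ and so has one entry too many. Their bandwidth restriction is printed as $h_n=O(n^{1/(2p+1)})$, which is vacuous.

Some restriction is necessary. If $p=0$ and $m(z)=(z-x)^2$ near $x$, the centering term vanishes while the bias has exact order $h^2$, so the conclusion fails when $nh^5\to\infty$. The condition $nh^{2p+3}=O(1)$ is the one their derivation uses, and it includes $h=O(n^{-1/(2p+1)})$.

Next let $\psi$ be a Borel function, and let $m_\psi$ and $\sigma_\psi^2$ be the conditional mean and variance of $\psi(Y_0)$ given $X_0$. Replacing $Y_j$ by $\psi(Y_j)$ cannot increase the mixing coefficients. It also preserves Condition 1 ii), because the new conditional densities are averages of the old ones. Taking one coordinate in Theorem 4 therefore gives Theorem 6 of MF and, for $\psi(y)=y$, their Theorem 5.

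**Theorem 5.** *Suppose that the hypotheses of Theorem 4, including $nh^{2p+3}=O(1)$, hold with the moment condition imposed on $\psi(Y_0)$ and with $m_\psi,\sigma_\psi^2$ in place of $m,\sigma^2$. Let $\hat m_\psi^{(\nu)}(x)$ be the estimator computed from the responses $\psi(Y_j)$. Then, for $0\le\nu\le p$,*
$$
\sqrt{nh^{2\nu+1}}\left(\hat m_\psi^{(\nu)}(x)-m_\psi^{(\nu)}(x)-\frac{\nu!\,B_\nu\,m_\psi^{(p+1)}(x)}{(p+1)!}h^{p+1-\nu}\right)
\xrightarrow{\mathcal L}N\left(0,\frac{(\nu!)^2V_\nu\sigma_\psi^2(x)}{f(x)}\right),
$$
*where $B_\nu=(\boldsymbol S^{-1}\boldsymbol\mu)_\nu$ and $V_\nu=(\boldsymbol S^{-1}\tilde{\boldsymbol S}\boldsymbol S^{-1})_{\nu\nu}$, with indices starting at 0.*

### 3.2 Proof of Theorem 3

Fix $t\in\mathbb R$; constants may now depend on $t$ and $\boldsymbol c$. Put
$$
\xi_j=\frac t{\sqrt{nh}}\big(Y_j-m(X_j)\big)C(u_j),\qquad w_j=e^{i\xi_j},\qquad\varphi_n=Ew_1.
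$$
Let $P_0=1$ and $P_j=w_1\cdots w_j$. Then $EP_n$ is the characteristic function of $\sqrt{nh}\,Q_n$ at $t$. For large $n$, Conditions 1 i) and 2 give, almost surely,
$$
|w_j-1|\le|\xi_j|\le\frac D{\sqrt{nh}}\,T_jJ_j.\tag{3.3}
$$
We show that
$$
EP_n-\varphi_n^n\to0\qquad\text{and}\qquad\varphi_n^n\to e^{-t^2\theta^2(x)/2}.\tag{3.4}
$$

For the first limit, observe that
$$
EP_j-\varphi_nEP_{j-1}=\operatorname{cov}(P_{j-1}-1,\,w_j-1),\qquad
P_{j-1}-1=\sum_{k=1}^{j-1}P_{k-1}(w_k-1).
$$
Multiplying the first equation by $\varphi_n^{n-j}$ and summing over $j$, we obtain the identity
$$
EP_n-\varphi_n^n=\sum_{1\le k<j\le n}\varphi_n^{n-j}\operatorname{cov}\big(P_{k-1}(w_k-1),\,w_j-1\big).\tag{3.5}
$$
The two arguments of the covariance are measurable with respect to $\mathcal F_{-\infty}^k$ and $\mathcal F_j^\infty$, and $|P_{k-1}|=1$. By (3.3) and stationarity, the covariance has modulus at most $D(nh)^{-1}\gamma_{j-k}(h)$. Each lag occurs at most $n$ times and $|\varphi_n|\le1$, so Theorem 1 gives
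$$
|EP_n-\varphi_n^n|\le\frac Dh\sum_{\ell\ge1}\gamma_\ell(h)\to0.
$$

The second limit concerns one observation. Conditioning on $X_1$ gives $E\xi_1=0$ and
$$
nE\xi_1^2=t^2\int C^2(u)\,(\sigma^2f)(x+hu)\,du\to t^2\theta^2(x).
$$
For real $z$ we have $|e^{iz}-1-iz+z^2/2|\le z^2\min(1,|z|)$. Hence, by (3.3) and then (2.6),
$$
\begin{aligned}
\Big|n(\varphi_n-1)+\frac n2E\xi_1^2\Big|
&\le\frac Dh\,E\Big[T_1^2\min\Big(1,\frac{T_1}{\sqrt{nh}}\Big)J_1\Big]\\
&\le D\,E\Big[T_1^2\min\Big(1,\frac{T_1}{\sqrt{nh}}\Big)\Big].
\end{aligned}
$$
The last expression tends to zero by dominated convergence, since $ET_1^2<\infty$ and $nh\to\infty$. Thus $n(\varphi_n-1)\to-t^2\theta^2(x)/2$, which gives the second limit in (3.4). Lévy's continuity theorem completes the proof. $\square$

## REFERENCES

Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008). Dependent Lindeberg central limit theorem and some applications. *ESAIM Probab. Stat.*, **12**, 154–172. arXiv:math/0701872.

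Coulon-Prieur, C. and Doukhan, P. (2000). A triangular central limit theorem under a new weak dependence condition. *Statist. Probab. Lett.*, **47**, 61–68.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.*, **13**, 691–696.

El Machkouri, M. (2011). Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields. *Stat. Inference Stoch. Process.*, **14**, 73–84. arXiv:1008.1342.

El Machkouri, M., Es-Sebaiy, K. and Ouassou, I. (2017). On local linear regression for strongly mixing random fields. *J. Multivariate Anal.*, **156**, 103–115.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.*, **7**, 349–382.

Masry, E. and Fan, J. (1993). Local polynomial estimation of regression functions for mixing processes. Institute of Statistics Mimeo Series #2311, University of North Carolina, Chapel Hill.

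Masry, E. and Fan, J. (1997). Local polynomial estimation of regression functions for mixing processes. *Scand. J. Statist.*, **24**, 165–179.

Neumann, M. H. (2013). A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. *ESAIM Probab. Stat.*, **17**, 120–134.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.*, **74**, 119–128.

Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. *ESAIM Probab. Stat.*, **1**, 35–61.

Schafgans, M. and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.

Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. *Z. Wahrsch. Verw. Gebiete*, **35**, 237–252.
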